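# Minimal Penalties for Network Cross-Validation: A Transition at Half the Exact Recovery Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalized edge-sampling cross-validation is known to choose consistently between the affiliation model and the general stochastic block model for a range of penalties. We ask how large the penalty has to be. When edge probabilities have order $\rho_n=\log n/n$, spectral clustering of the training network has error rate $n^{-\gamma+o(1)}$, and exact recovery begins at $\gamma=1$. We show that cross-validation changes its behavior at $\gamma=1/2$. Above this point, a true affiliation model is selected consistently if and only if the penalty dominates $\rho_n/n^2$, a factor $n$ below the known sufficient condition. Below it, for every number of communities and almost all assortative parameters, the critical penalty has magnitude $\rho_n^2n^{-2\gamma+o(1)}$. Both signs occur. For nearly equal communities, unpenalized cross-validation selects the wrong model with probability tending to one. For two communities with size ratio at least two, it is consistent below the transition and inconsistent above it. A correction computed from the folds themselves removes the transition.

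## 1 Introduction

Block models describe a network through a partition of its nodes and a matrix of connection probabilities. The general stochastic block model (SBM) leaves this matrix free (Holland et al., 1983). The affiliation model allows one probability within communities and one between them (Frank and Harary, 1982). Choosing between the two amounts to asking whether all communities behave alike.

Cross-validation (CV) was adapted to networks by Chen and Lei (2018) and Li et al. (2020). Their guarantees, and later ones by Chakrabarty et al. (2025) and Wang and Wang (2026), mainly exclude underestimation of the number of communities. Yang, Chen and Yang (2025) added a complexity penalty $\lambda_n$ and obtained consistency across model classes. For the affiliation model against the SBM, with $n$ nodes, sparsity $\rho_n\gtrsim\log n/n$ and a fixed training proportion, their Theorem 3 requires
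$$\rho_n/n\ll\lambda_n\ll\rho_n^2 .\tag{1.1}$$
This comparison also supplies their main numerical evidence for the penalty. Without it, the success rate levels off near 90%.

In this paper, we determine the smallest penalty that works. In regression, Shao (1993) and Zhang (1993) showed that CV with a fixed splitting ratio overfits with a nondegenerate probability, and Shao showed that shrinking the training proportion cures this. In a network the blocks are themselves estimated. Misclassified nodes shift the training and evaluation block means in different ways, and these shifts decide the comparison once there are more than $n^{1/2+o(1)}$ such nodes.

Several lines of work are related. The term *minimal penalty* comes from Birgé and Massart (2007). Cerqueira et al. (2026) reduced the penalty sufficient for estimating the order of an SBM by marginal likelihood. Efficient estimation of the block matrix at degrees growing faster than $\log n$ is studied by Bickel et al. (2013) and Tang et al. (2022). Abbe et al. (2020) and Zhang (2024) give sharp counts of the errors of spectral clustering, and we use the entrywise theorem of the former. Bias from hard classification is classical in mixture models (Bryant and Williamson, 1978). Ancell et al. (2025) avoid it by targeting the connectivity of the estimated communities. Vallès-Català et al. (2018) observed empirically that link prediction can favor overly complex block models. To our knowledge, neither a necessary penalty for this comparison nor the transition below has been established before.

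This work makes three contributions. First, above half the exact recovery threshold, we give a necessary and sufficient condition on the penalty and the limiting selection probability. For the experiment just mentioned, that limit is 0.891. Second, below half the threshold, we find the exponent and sign of the critical penalty. This is the main result. Third, we give a corrected procedure that behaves as if the labels were known.

Section 2 describes the procedure and the effect of its clustering errors. Sections 3 and 4 treat the two sides of the transition, and Section 5 gives the correction. Section 6 evaluates the limits in examples, and Section 7 discusses what remains open. Proofs are in Appendix A.

## 2 Methodology

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$ and $e_k$ for the standard basis vectors. For a matrix, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_{2,\infty}$ the largest row norm. "With high probability" means with probability tending to one. Constants $C$ may change from line to line.

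### 2.2 The Affiliation and General SBM Models

Fix $K\ge2$. Node $i$ has a nonrandom label $c_i\in[K]$, and community $\mathcal G_k$ has size $n_k$. The adjacency matrix $A$ is symmetric with zero diagonal. Its upper-triangular entries are independent Bernoulli variables with means $P_{ij}=\rho_n(B_n)_{c_ic_j}$.

**Assumption 1.** We have $n_k/n\to\pi_k>0$ and $B_n\to B$, where $B$ is symmetric and nonsingular with positive entries.

**Assumption 2.** Either (L) $\rho_n=\log n/n$, or (D) $n\rho_n/\log n\to\infty$ and $\rho_n\to\rho_\infty<1/\max_{kl}B_{kl}$.

An *affiliation matrix* has a constant diagonal $a$ and a constant off-diagonal $b$. On symmetric $K\times K$ matrices, let $\langle X,X'\rangle_\pi=\sum_{kl}\pi_k\pi_lX_{kl}X'_{kl}$. Let $Q$ be the orthogonal projection whose kernel is the space of affiliation matrices. Define
$$\delta_n=\|QB_n\|_\pi,\qquad q(X,X')=2\langle QX,QX'\rangle_\pi-\|QX\|_\pi^2 .$$
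The affiliation model is true exactly when $\delta_n=0$.

### 2.3 Penalized Cross-Validation Procedure

We study the model comparison in Algorithm 4 of Yang et al. (2025). We take $K$ as given. Replacing it by any consistent estimator changes none of the limits.

Fix the number of splits $S$ and the training proportion $w\in(0,1)$. Independently of $A$ and of each other, the node pairs draw vectors in $\{0,1\}^S$ from a fixed law whose marginals have mean $w$. Coordinate $v$ indicates membership of the $v$th training set. This covers independent splits, and also $S$-fold CV with $w=1-1/S$.

> **Algorithm 1 (Penalized CV; Yang et al., 2025).**
>
> **Step 1.** For each split $v$:
>
> (a) Let $Y$ be $A$ with its evaluation entries set to zero. Compute the $K$ eigenvectors of $Y$ with largest absolute eigenvalues, and cluster their rows by $K$-means to obtain $\hat c$.
>
> (b) Under $\hat c$, compute the block means $\hat B^{\rm tr}$ on the training pairs. This is the SBM fit. Pool the training pairs within clusters, and those between clusters, to obtain the affiliation fit.
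>
> (c) Let $D_v$ be the mean squared evaluation error of the affiliation fit minus that of the SBM fit.
>
> **Step 2.** Put $D=S^{-1}\sum_vD_v$ and $\nu=K(K+1)/2-2$. Select the affiliation model ($\hat m=1$) if $D\le\nu\lambda_n$, and the SBM ($\hat m=2$) otherwise.

The $K$-means solution may be any solution within a fixed factor of the optimum that assigns each node to a nearest center. The penalty $\lambda_n$ is deterministic and may be negative.

We write $\hat B^{\rm ev}$ for the evaluation block means under $\hat c$. The corresponding means under the true labels are $\bar B^{\rm tr}$ and $\bar B^{\rm ev}$.

### 2.4 The Effect of Misclassified Nodes

The *training profile* $x_i\in[0,\infty)^K$ of node $i$ has entries
$$x_{il}=\frac1{n_lw\rho_n}\sum_{j\in\mathcal G_l}Y_{ij}.$$
It is typically close to $Be_{c_i}$. With $h(x,y)=x\log(x/y)-x+y$, define
$$f_k(x)=\frac{(B^{-1}x)_k-1/2}{\pi_k},\qquad I_r(x)=\sum_l\pi_l\,h(x_l,B_{rl}).$$
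We will see that spectral clustering approximately maximizes $f_k(x_i)$ over $k$, and that $wI_r$ is the large deviation rate of a profile from community $r$.

**Definition 1.** In case (L), let
$$J_{rs}=\min\{I_r(x):x\ge0,\ f_s(x)\ge f_r(x)\},\qquad J=\min_{r\ne s}J_{rs}>0 .$$
In case (D), put $J=\infty$. If just one ordered pair $(r,s)$ attains $J$, call it the *dominant pair*. Write $x^*$ for its minimizer, which is unique by strict convexity. With $z=e_s-e_r$, set
$$\Gamma(x)_{kl}=\frac{z_k(x_l-B_{kl})}{\pi_k}+\frac{z_l(x_k-B_{kl})}{\pi_l},\qquad \kappa=q\big(\Gamma(x^*),\Gamma(Be_r)\big).$$

Neither $J$ nor $\kappa$ depends on the splitting scheme.

**Proposition 1.** *Under Assumptions 1–2, let $\varepsilon$ be the fraction of nodes misclassified in a given split, with the clusters suitably named.*

1. *In case (D), $\varepsilon=0$ with high probability. In case (L), $\varepsilon\le n^{-wJ+\eta}$ with high probability for every $\eta>0$, and $\varepsilon=n^{-wJ+o_{\mathbb P}(1)}$ if $wJ<1$.*
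2. *Both $\hat B^{\rm tr}-\bar B^{\rm tr}$ and $\hat B^{\rm ev}-\bar B^{\rm ev}$ are $O_{\mathbb P}(\rho_n\varepsilon)$.*
3. *If $wJ<1$ and $(r,s)$ is a dominant pair, then*
$$\hat B^{\rm tr}-\bar B^{\rm tr}=\rho_n\varepsilon\{\Gamma(x^*)+o_{\mathbb P}(1)\},\qquad \hat B^{\rm ev}-\bar B^{\rm ev}=\rho_n\varepsilon\{\Gamma(Be_r)+o_{\mathbb P}(1)\}.$$

Thus $wJ=1$ is the exact recovery threshold of spectral clustering on the training network. Part 3 reflects a selection effect. A misclassified node has the unusual profile $x^*$ in the training data, which is why it was misclassified. In the evaluation data it has its ordinary mean profile $Be_r$.

## 3 Selection above Half the Exact Recovery Threshold

By the central limit theorem, the matrices $n\rho_n^{-1/2}(\bar B_v^{\rm tr}-\rho_nB_n)$ and $n\rho_n^{-1/2}(\bar B_v^{\rm ev}-\rho_nB_n)$ converge jointly to Gaussian matrices $\Xi_v^{\rm tr}$ and $\Xi_v^{\rm ev}$. Let
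$$\mathcal W=S^{-1}\sum_vq(\Xi_v^{\rm tr},\Xi_v^{\rm ev}).$$

**Theorem 1 (Minimal penalty above the transition).** *Suppose that Assumptions 1–2 hold and $wJ>1/2$.*

1. *If $\delta_n=0$, then for every penalty sequence*
$$\mathbb P(\hat m=1)=\mathbb P(\mathcal W\le\nu n^2\lambda_n/\rho_n)+o(1).$$
*This tends to one if and only if $n^2\lambda_n/\rho_n\to+\infty$. For $\lambda_n=0$, its limit lies in $(0,1)$.*
2. *If $n^2\rho_n\delta_n^2\to\infty$ and $\lambda_n=o(\rho_n^2\delta_n^2)$, then $\mathbb P(\hat m=2)\to1$.*

*For $S$-fold CV and an affiliation matrix $B$,*
$$\mathcal W\overset d=2a'\big(\chi^2_{K-1}-c_S\chi^2_{(K-1)(S-1)}\big)+2b'\big(\chi^2_{K'}-c_S\chi^2_{K'(S-1)}\big).\tag{3.1}$$
*Here the chi-square variables are independent, $K'=\binom K2-1$, $c_S=(2S-1)/(S-1)^2$, $a'=a(1-\rho_\infty a)$ and $b'=b(1-\rho_\infty b)$.*

**Remark 1.** The separation in part 2 is optimal. The Kullback–Leibler divergence between the models with matrices $B_n$ and $B_n-QB_n$ is $O(n^2\rho_n\delta_n^2)$. If this is bounded, no procedure distinguishes them consistently, even with known labels. Whenever it diverges, some penalty satisfies both parts of the theorem.

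## 4 Selection below Half the Exact Recovery Threshold

### 4.1 The Critical Penalty

When $wJ<1/2$, the shifts in Proposition 1 exceed the sampling error of the block means.

**Theorem 2 (Minimal penalty below the transition).** *Suppose that Assumptions 1–2 hold and $wJ<1/2$. Let $B$ be an affiliation matrix with a dominant pair and $\kappa\ne0$. Fix $\eta>0$, and suppose that $\delta_n\le n^{-wJ-\eta}$, which includes a true affiliation model. Then*
$$D=\operatorname{sign}(\kappa)\,\rho_n^2\,n^{-2wJ+o_{\mathbb P}(1)}$$
*with high probability. Consequently:*

1. *If $\kappa>0$, then $\mathbb P(\hat m=1)$ tends to $0$ when $\lambda_n\le\rho_n^2n^{-2wJ-\eta}$, and to $1$ when $\lambda_n\ge\rho_n^2n^{-2wJ+\eta}$.*
2. *If $\kappa<0$, then $\mathbb P(\hat m=1)$ tends to $0$ when $\lambda_n\le-\rho_n^2n^{-2wJ+\eta}$, and to $1$ when $\lambda_n\ge-\rho_n^2n^{-2wJ-\eta}$.*

*If instead $\delta_n\ge n^{-wJ+\eta}$ and $\lambda_n=o(\rho_n^2\delta_n^2)$, then $\mathbb P(\hat m=2)\to1$. This last statement needs only Assumptions 1–2 and $wJ<1/2$.*

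For $\kappa>0$ and $wJ\neq1/2$, Theorems 1 and 2 give the minimal penalty at logarithmic degree as
$$n^{-2-\min(2wJ,\,1)+o(1)} .$$
The lower end of (1.1) is $n^{-2+o(1)}$, so its exponent is approached only as $wJ\to0$.

**Remark 2.** For departures $\delta_n=n^{-t}$ with $wJ<t<1/2$, the limiting decision is the same as under the affiliation model, for every penalty covered by parts 1 and 2. With known labels, these departures would be detected.

### 4.2 The Sign of the Critical Penalty

The next result shows that the conditions of Theorem 2 hold for almost all parameters, and that both of its cases occur.

**Theorem 3 (Genericity and sign).** *Let $B$ be an affiliation matrix with $a>b>0$.*

1. *For every $K\ge2$, a dominant pair exists and $\kappa\ne0$ for all $(a,b,\pi)$ outside a relatively closed set of Lebesgue measure zero.*
2. *For every $K,a,b$, there is a neighborhood of $\pi=(1/K,\dots,1/K)$ in which $\kappa>0$ whenever a dominant pair exists.*
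3. *Let $K=2$ and $\tau=\pi_1/\pi_2>1$. Then $(2,1)$ is always the dominant pair. There is $\tau^*\in(1,2)$, depending only on $b/a$, such that $\kappa>0$ for $\tau<\tau^*$ and $\kappa<0$ for $\tau>\tau^*$.*

For two communities, unpenalized $S$-fold CV therefore selects a true affiliation model with the following limiting probability.

| | $1<\tau<\tau^*$ | $\tau>\tau^*$ |
|---|---|---|
| $wJ<1/2$ | $0$ | $1$ |
| $wJ>1/2$ | $\mathbb P\big(F_{1,S-1}\le\frac{2S-1}{S-1}\big)$ | $\mathbb P\big(F_{1,S-1}\le\frac{2S-1}{S-1}\big)$ |

**Remark 3.** Multiplying $B$ by a constant multiplies $J$ by that constant and preserves the sign of $\kappa$. So when $\kappa<0$, increasing the edge density can turn a consistent procedure into an inconsistent one. When $\kappa>0$, the regression remedy of shrinking the training proportion fails: every fixed $w<1/(2J)$ gives limiting success probability zero.

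## 5 Selection with Corrected Block Means

The transition can be removed. Clustering each fold separately gives several labelings whose errors are nearly independent. Three of them determine how many nodes of each community were placed in each cluster, without identifying those nodes. Step 2 below is Anderson's (1954) latent class estimator. Step 3 is a misclassification correction of the kind used by Bolck et al. (2004).

> **Algorithm 2 (Corrected $S$-fold CV, $S\ge3$).** Fold indices are taken modulo $S$.
>
> **Step 1.** Let $G_v$ be the adjacency matrix of the edges in fold $v$. Cluster each $G_v$ separately, obtaining labels $\hat c^v$ with $n\times K$ membership matrix $\hat Z_v$. Name the clusters to maximize agreement with $\hat c^1$.
>
> **Step 2.** For each $v$, let $\mathcal T_{jkl}$ be the fraction of nodes with $(\hat c_i^v,\hat c_i^{v+1},\hat c_i^{v+2})=(j,k,l)$. Put $M_0=\sum_l\mathcal T_{\cdot\cdot l}$ and $M_1=\sum_ll\,\mathcal T_{\cdot\cdot l}$. Let the rows of $\hat C$ be the right eigenvectors of $M_1M_0^{-1}$, in increasing order of eigenvalue and scaled to sum to one. Set $\hat H_v=n\operatorname{diag}(\hat C^{-\top}M_0\mathbf 1)\hat C$.
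>
> **Step 3.** With $u=v+1$, set $\tilde B_v=S\,\hat H_u^{-\top}\hat Z_u^\top G_v\hat Z_u\hat H_u^{-1}$. Let $\tilde B_{-v}$ be the average of the other $S-1$ matrices.
>
> **Step 4.** Select the affiliation model if $S^{-1}\sum_v\hat q(\tilde B_{-v},\tilde B_v)\le\nu\lambda_n$, and the SBM otherwise. Here $\hat q$ is $q$ with $\pi$ replaced by the cluster proportions of $\hat c^1$.

If a step is undefined, either model may be returned.

**Assumption 3.** We have $n\rho_n\to\infty$ and $n\rho_n=o(n^{1/5})$. The clustering method is equivariant in distribution under permutations of the nodes. On each fold it misclassifies a fraction $o_{\mathbb P}((n\rho_n)^{-1/2})$ of the nodes.

In case (L), spectral clustering after a random reordering of the nodes satisfies Assumption 3 for every $J>0$, by Proposition 1 with $w=1/S$.

**Theorem 4 (Removal of the transition).** *Under Assumptions 1 and 3, all conclusions of Theorem 1 for $S$-fold CV hold for Algorithm 2, with $\rho_\infty=0$.*

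## 6 Numerical Illustrations

The values in this section are computed from the formulas above. They are not simulations.

**Example 1.** Simulation 1 of Yang et al. (2025) uses three balanced communities, edge probabilities 0.1 and 0.04, and ten folds. In (3.1), $a'=0.09$, $b'=0.0384$ and $c=c_{10}=19/81$. Since $\chi_2^2$ is exponential,
$$\mathbb P(\mathcal W>0)=\frac{a'(1+cb'/a')^{-9}-b'(1+ca'/b')^{-9}}{(a'-b')(1+c)^9}\approx0.109 .$$
The limiting success rate without a penalty is 0.891, in agreement with their reported plateau of about 90 in 100.

**Example 2.** Take $K=2$, $\rho_n=\log n/n$, ten folds and no penalty.

| $\pi$ | $(a,b)$ | $wJ$ | sign of $\kappa$ | $\lim\mathbb P(\hat m=1)$ |
|---|---|---|---|---|
| $(0.55,0.45)$ | $(5,2)$ | 0.29 | $+$ | 0 |
| $(0.55,0.45)$ | $(15,6)$ | 0.86 | $+$ | 0.82 |
| $(2/3,1/3)$ | $(5,2)$ | 0.22 | $-$ | 1 |
| $(2/3,1/3)$ | $(15,6)$ | 0.65 | $-$ | 0.82 |

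Exact recovery on the training network fails in all four rows.

## 7 Discussion

In this comparison the penalty must offset two effects. Sampling noise contributes $\rho_n/n^2$ to the loss difference. Misclassification contributes $\kappa\rho_n^2\varepsilon^2$, which can favor either model. The two exchange dominance at half the exact recovery threshold.

Some cases remain open for Algorithm 1. We have not treated $wJ=1/2$, or penalties within a factor $n^{o(1)}$ of the critical value in Theorem 2. That theorem also excludes the null set of Theorem 3, which contains equal community proportions. There, errors in opposite directions have the same exponent and may cancel. Theorems 1 and 4 do cover equal proportions. Finally, $J$ and $\kappa$ are specific to the spectral clustering in Algorithm 1, and other clustering rules may have different phase diagrams.

## Appendix A. Proofs

### A.1 Notations and Supporting Lemmas

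Write $\rho=\rho_n$, $d=n\rho$, $N=\operatorname{diag}(n_k)$ and $\Pi=\operatorname{diag}(\pi_k)$. Let $Z$ be the true membership matrix. We use two published results.

**Lemma A.1** (Lei and Rinaldo, 2015, Theorem 5.2). *Let $Y$ be an adjacency matrix with independent edges, and suppose $d'\ge\max(n\max_{ij}\mathbb EY_{ij},\,c_0\log n)$ for a constant $c_0>0$. Then $\|Y-\mathbb EY\|\le C\sqrt{d'}$ with probability at least $1-1/n$.*

**Lemma A.2** (Abbe et al., 2020, Theorem 2.1). *Let $Y$ be symmetric with independent upper-triangular entries and mean $Y^*$. Let $\Lambda^*$ be a diagonal matrix of consecutive eigenvalues of $Y^*$, at distance $\Delta^*$ from zero and the other eigenvalues. Let $U^*$ and $U$ hold the corresponding eigenvectors of $Y^*$ and $Y$, and put $k_0=\|\Lambda^*\|/\Delta^*$. Let $\varphi$ be continuous and nondecreasing, with $\varphi(0)=0$ and $\varphi(t)/t$ nonincreasing. Suppose that:*

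- *$\|Y^*\|_{2,\infty}\le\gamma\Delta^*$ and $32k_0\max\{\gamma,\varphi(\gamma)\}\le1$;*
- *$\|Y-Y^*\|\le\gamma\Delta^*$ with probability at least $1-p_0$;*
- *for every $i$ and every fixed $W$ of the same dimensions as $U$, with probability at least $1-p_1/n$,*
$$\|(Y-Y^*)_{i\cdot}W\|\le\Delta^*\|W\|_{2,\infty}\,\varphi\Big(\frac{\|W\|_F}{\sqrt n\|W\|_{2,\infty}}\Big).$$

*Then, with probability at least $1-p_0-2p_1$, some orthogonal matrix $O$ satisfies*
$$\|UO-YU^*(\Lambda^*)^{-1}\|_{2,\infty}\le Ck_0\{k_0+\varphi(1)\}\{\gamma+\varphi(\gamma)\}\|U^*\|_{2,\infty}+C\gamma\|Y^*\|_{2,\infty}/\Delta^* .$$

Under Assumptions 1–2, Chernoff's bound shows that all degrees of $A$ are at most $Cd$ with high probability. Hence $\max_i\|x_i\|\le C$ with high probability.

**Lemma A.3.** *Under Assumptions 1–2, the clusters can be named so that*
$$\max_{i,k}\{f_k(x_i)-f_{\hat c_i}(x_i)\}=o_{\mathbb P}(1).$$

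*Proof.* Put $U_0=ZN^{-1/2}$ and $Y^*=\mathbb EY$. Then $Y^*U_0=U_0M$, where
$$M=w\rho\{N^{1/2}B_nN^{1/2}-\operatorname{diag}(B_n)\},\qquad M/(wd)\to\Pi^{1/2}B\Pi^{1/2}.$$
The remaining eigenvalues of $Y^*$ are $O(\rho)$. We apply Lemma A.2 separately to the positive and the negative eigenvalues of $M$. In each case $\Delta^*\asymp d$ and $k_0=O(1)$. Take $\gamma=Cd^{-1/2}$ and $\varphi(t)=C/\max\{1,\log(1/t)\}$. The first two conditions follow from $\|Y^*\|_{2,\infty}\le C\rho\sqrt n$ and Lemma A.1.

For the third, normalize $\|W\|_{2,\infty}=1$, and put $t=\|W\|_F/\sqrt n$ and $\theta=\max\{1,\log(1/t)\}$. Each column $y$ of $W$ satisfies
$$\log\mathbb E\exp\{\pm\theta(Y-Y^*)_{i\cdot}y\}\le C\rho e^\theta\|y\|^2\le Cd\,t^2e^\theta\le Cd .$$
Since $d\gtrsim\log n$, for large $C'$ we have $|(Y-Y^*)_{i\cdot}y|\le C'd/\theta$ with probability at least $1-n^{-3}$. This gives the third condition.

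By Weyl's inequality, the two groups together give the matrix $\hat U$ used in Algorithm 1. Therefore $\|\hat UO-YU_0M^{-1}\|_{2,\infty}=o_{\mathbb P}(n^{-1/2})$ for an orthogonal $O$. So the rows $y_i$ of $\sqrt n\,\hat UO$ satisfy
$$\max_i\|y_i-\Pi^{-1/2}B^{-1}x_i\|=o_{\mathbb P}(1).$$

Since $\max_i\mathbb E\|x_i-Be_{c_i}\|^2\to0$, the centers $\Pi^{-1/2}e_k$ have $K$-means cost $o_{\mathbb P}(n)$. The computed centers then also have cost $o_{\mathbb P}(n)$. Every community has size of order $n$, so each of the $K$ distinct points $\Pi^{-1/2}e_k$ lies within $o_{\mathbb P}(1)$ of a computed center. Give that center the name $k$. The claim follows from nearest-center assignment and the identity
$$\|\Pi^{-1/2}(B^{-1}x-e_k)\|^2=\|\Pi^{-1/2}B^{-1}x\|^2-2f_k(x).\qquad\square$$

**Lemma A.4.** *Suppose $\varepsilon=o_{\mathbb P}(1)$ in split $v$. Put $X=\hat B^{\rm tr}-\rho(B_n-QB_n)$ and $X'=\hat B^{\rm ev}-\rho(B_n-QB_n)$. Then*
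$$D_v=q(X,X')+o_{\mathbb P}(\|X\|_\pi^2+\|X'\|_\pi^2).$$

*Proof.* Let $\|\cdot\|_{\rm ev}$ weight each estimated block by its share of the evaluation pairs. Let $Q_{\rm tr}$ be the analogue of $Q$ for the shares of the training pairs. The affiliation fit is $(I-Q_{\rm tr})\hat B^{\rm tr}$. Squared errors about the evaluation block means cancel in $D_v$, and $Q_{\rm tr}$ annihilates affiliation matrices. Hence
$$D_v=\|X'-X+Q_{\rm tr}X\|_{\rm ev}^2-\|X'-X\|_{\rm ev}^2 .$$
Both sets of shares converge in probability to $\pi_k\pi_l$. So the coefficients of this quadratic form converge to those of $\|X'-X+QX\|_\pi^2-\|X'-X\|_\pi^2=q(X,X')$. $\square$

### A.2 Proof of Proposition 1

Let $\mathcal M$ be the set of misclassified nodes. In case (D), Bernstein's inequality gives $\max_i\|x_i-Be_{c_i}\|=o_{\mathbb P}(1)$. Since $f_k(Be_k)>0>f_l(Be_k)$ for $l\ne k$, Lemma A.3 shows that $\mathcal M$ is empty with high probability. Steps 1–3 concern case (L).

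**Step 1. Upper bound on $|\mathcal M|$.** For $i\in\mathcal G_k$, the coordinates of $x_i$ are independent scaled binomial variables, and
$$\frac{\log\mathbb E\,n^{\langle\theta,x_i\rangle}}{\log n}\to\sum_lw\pi_lB_{kl}\big(e^{\theta_l/(w\pi_l)}-1\big)\qquad(\theta\in\mathbb R^K).$$
By the Gärtner–Ellis theorem, $x_i$ satisfies a large deviation principle with speed $\log n$ and rate $wI_k$. The same holds conditionally on either value of a single entry $Y_{ij}$.

For $\zeta>0$, let $F_{kl}^\zeta=\{x\ge0:f_l(x)\ge f_k(x)-\zeta\}$. By Lemma A.3, with high probability every node with $(c_i,\hat c_i)=(k,l)$ has $x_i\in F_{kl}^\zeta$. The level sets of $I_k$ are compact, so $\inf_{F_{kl}^\zeta}I_k\to J_{kl}$ as $\zeta\downarrow0$. Markov's inequality gives $|\mathcal M|\le n^{1-wJ+\eta}$ with high probability.

**Step 2. Lower bound on $|\mathcal M|$.** Suppose $wJ<1$, and let $(r,s)$ attain $J$. Move its minimizer slightly towards $Be_s$ and take a small open ball $\mathcal O$ about the resulting point. We can arrange that the closure of $\mathcal O$ lies in the open positive orthant, that $f_s-f_r\ge\zeta>0$ on $\mathcal O$, and that
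$$\gamma':=w\inf_{\mathcal O}I_r<\min(1,wJ+\eta).$$
By Lemma A.3, with high probability all nodes of $\mathcal G_r$ with $x_i\in\mathcal O$ are misclassified.

The event $x_i\in\mathcal O$ has probability $p=n^{-\gamma'+o(1)}$. Its conditional probabilities $p^{(0)},p^{(1)}$ given $Y_{ij}=0,1$ have the same form. For distinct $i,j\in\mathcal G_r$, the two events are independent given $Y_{ij}$, so their covariance is
$$\operatorname{Var}(Y_{ij})\,(p^{(1)}-p^{(0)})^2\le C\rho\,n^{-2\gamma'+o(1)}=o(p^2).$$
Since $np\to\infty$, Chebyshev's inequality gives $|\mathcal M|\ge n_rp/2$ with high probability. This proves part 1.

**Step 3. Profiles of the misclassified nodes.** Suppose also that $(r,s)$ is dominant, and fix $\eta>0$. For small $\zeta$, the infimum of $I_k$ over $F_{kl}^\zeta$ exceeds $J$ for every other pair $k\neq l$. By uniqueness of $x^*$, so does the infimum of $I_r$ over $F_{rs}^\zeta\cap\{\|x-x^*\|\ge\eta\}$. Markov's inequality and Step 2 show that all but $o_{\mathbb P}(|\mathcal M|)$ nodes of $\mathcal M$ satisfy
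$$c_i=r,\qquad\hat c_i=s,\qquad\|x_i-x^*\|<\eta.\tag{A.1}$$

**Step 4. Block means.** Let $E$ be the indicator matrix of the training pairs, and $\hat Z$ the estimated membership matrix. For symmetric $W$, put
$$\partial W=\hat Z^\top W\hat Z-Z^\top WZ=\Delta^\top WZ+Z^\top W\Delta+\Delta^\top W\Delta,\qquad\Delta=\hat Z-Z .$$
Then
$$\hat B^{\rm tr}_{kl}-\bar B^{\rm tr}_{kl}=\frac{(\partial Y)_{kl}-\bar B^{\rm tr}_{kl}(\partial E)_{kl}}{(\hat Z^\top E\hat Z)_{kl}}.\tag{A.2}$$
The denominator is $wn^2\pi_k\pi_l\{1+o_{\mathbb P}(1)\}$, and $\bar B^{\rm tr}/\rho\to B$ in probability. The degree bound gives $\partial Y=O_{\mathbb P}(d|\mathcal M|)$, while $\partial E=O(n|\mathcal M|)$. The same reasoning applies to the evaluation edges $Y'=A-Y$ and their indicator matrix $E'$, with $1-w$ in place of $w$. This proves part 2.

For part 3, Lemma A.1 bounds the entries of $\Delta^\top Y\Delta$ and $\Delta^\top Y'\Delta$ in absolute value by
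$$\mathbf 1_{\mathcal M}^\top A\mathbf 1_{\mathcal M}\le C\rho|\mathcal M|^2+C\sqrt d\,|\mathcal M|=o_{\mathbb P}(d|\mathcal M|).$$
The corresponding terms for $E$ and $E'$ are at most $|\mathcal M|^2=o_{\mathbb P}(n|\mathcal M|)$.

Row $i$ of $YZ$ is $w\rho(Nx_i)^\top$. By Hoeffding's inequality, the rows of $EZ$ are uniformly $wn\{\pi^\top+o_{\mathbb P}(1)\}$. The profiles are bounded and $\eta$ in (A.1) is arbitrary, so
$$\Delta^\top YZ=wd|\mathcal M|\{z(\Pi x^*)^\top+o_{\mathbb P}(1)\},\qquad\Delta^\top EZ=wn|\mathcal M|\{z\pi^\top+o_{\mathbb P}(1)\}.$$
Substitution in (A.2) gives the training expansion.

Now condition on the split, the training edges and $\hat c$. The evaluation edges remain independent with means $P_{ij}$. By (A.1), $\Delta^\top Y'Z$ has conditional mean
$$(1-w)d|\mathcal M|\{z(\Pi Be_r)^\top+o_{\mathbb P}(1)\}.$$
Its entries have conditional variance $O(d|\mathcal M|)$, so their fluctuations are $o_{\mathbb P}(d|\mathcal M|)$. The evaluation version of (A.2) gives the second expansion. $\square$

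### A.3 Proof of Theorem 1

Since $wJ>1/2$, Proposition 1 gives $\rho\varepsilon=o_{\mathbb P}(\sqrt\rho/n)$. So the block means under $\hat c$ and under $c$ differ by $o_{\mathbb P}(\sqrt\rho/n)$. If $\delta_n=0$, Lemma A.4 shows that $n^2D/\rho\to\mathcal W$ in distribution.

Group the node pairs by their vector in $\{0,1\}^S$. For the vectors of positive probability, the normalized block means converge to independent nondegenerate Gaussian symmetric matrices. Each $\Xi_v^{\rm tr}$ and $\Xi_v^{\rm ev}$ is a convex combination of these. Thus $\mathcal W$ is a quadratic form in a nondegenerate Gaussian vector. When all the matrices equal $X$, this form equals $\|QX\|_\pi^2$. Hence $\mathcal W$ has a continuous distribution that is unbounded above. Also $\mathbb E\mathcal W<0$, because $\Xi_v^{\rm tr}$ and $\Xi_v^{\rm ev}$ are independent and centered. Convergence to a continuous distribution function is uniform, and part 1 follows.

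In part 2, both matrices in Lemma A.4 equal $\rho QB_n+o_{\mathbb P}(\rho\delta_n)$. Therefore $D=\rho^2\delta_n^2\{1+o_{\mathbb P}(1)\}$, which exceeds $\nu\lambda_n$ with high probability.

For $S$-fold CV, the $\Xi_v^{\rm ev}$ are independent and identically distributed. Let $\bar\Xi$ be their mean and $\xi_v=\Xi_v^{\rm ev}-\bar\Xi$. Then $\Xi_v^{\rm tr}=\bar\Xi-\xi_v/(S-1)$, so
$$\mathcal W=\|Q\bar\Xi\|_\pi^2-c_S\,S^{-1}\sum_v\|Q\xi_v\|_\pi^2 .$$
The orthonormal coordinates $\pi_k\bar\Xi_{kk}$ and $\sqrt{2\pi_k\pi_l}\,\bar\Xi_{kl}$, $k<l$, are independent with variances $2a'$ and $2b'$. The projection $Q$ removes one dimension from each of these two groups. Cochran's theorem gives (3.1). $\square$

### A.4 Proof of Theorem 2

Let $\varepsilon_v=n^{-wJ+o_{\mathbb P}(1)}$ be the error rate in split $v$. Both $\sqrt\rho/n$ and $\rho\delta_n$ are $o_{\mathbb P}(\rho\varepsilon_v)$. By Proposition 1, the matrices in Lemma A.4 are
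$$X=\rho\varepsilon_v\{\Gamma(x^*)+o_{\mathbb P}(1)\},\qquad X'=\rho\varepsilon_v\{\Gamma(Be_r)+o_{\mathbb P}(1)\}.$$
Hence
$$D=\rho^2\{\kappa+o_{\mathbb P}(1)\}\,S^{-1}\sum_v\varepsilon_v^2 .$$
Since $S$ is fixed, this gives the stated order and sign. Comparison with $\nu\lambda_n$ gives parts 1 and 2.

If $\delta_n\ge n^{-wJ+\eta}$, parts 1 and 2 of Proposition 1 show that $X$ and $X'$ equal $\rho QB_n+o_{\mathbb P}(\rho\delta_n)$. Then $D=\rho^2\delta_n^2\{1+o_{\mathbb P}(1)\}$. $\square$

### A.5 Proof of Theorem 3

Write $g=\sqrt{ab}$, $\bar m=(a+b)/2$ and $L=\log(a/b)$.

**Parts 1 and 2.** For any pair $r\ne s$, write $f_s(x)-f_r(x)=\langle p,x\rangle+p_0$. Let $\kappa_{rs}$ be given by the formula for $\kappa$ at this pair.

The minimizer defining $J_{rs}$ has positive coordinates, because $h(\cdot,y)$ has slope $-\infty$ at zero and the positive point $Be_s$ is feasible. The constraint is active, because $Be_r$ is infeasible. The Lagrange conditions are therefore
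$$x_l=B_{rl}e^{\theta p_l/\pi_l},\qquad\sum_lp_lB_{rl}e^{\theta p_l/\pi_l}+p_0=0,\qquad\theta>0.\tag{A.3}$$
The middle expression has positive derivative in $\theta$. By the analytic implicit function theorem, $J_{rs}$ and $\kappa_{rs}$ are real analytic on the connected parameter domain of $(a,b,\pi)$.

At uniform $\pi$ we have $f_s-f_r=K(x_s-x_r)/(a-b)$. The solution of (A.3) is $x_r=x_s=g$, with $x_l=b$ otherwise and $\theta=(a-b)L/(2K^2)$. The only nonzero entries of $\Gamma(x)$ are $\Gamma_{rr}=-\Gamma_{ss}=2K(a-g)$, so $Q\Gamma(x)=\Gamma(x)$. Also $\Gamma(Be_r)_{rr}=0$ and $\Gamma(Be_r)_{ss}=-2K(a-b)$. Thus
$$\kappa_{rs}=8(a-g)(a-b)-8(a-g)^2=8(a-g)(g-b)>0 .$$
Continuity proves part 2.

Differentiating the Lagrangian $I_r-\theta(f_s-f_r)$ in $\pi$ at the same point gives
$$\nabla_\pi J_{rs}=\{h(g,a)+\omega\}e_r+\{h(g,b)-\omega\}e_s,\qquad\omega=\frac L2(\bar m-g)\frac{a+(K-3)b}{a+(K-1)b}.$$
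As $b\downarrow0$ with $a$ fixed, $\omega\to\infty$ and $h(g,b)\to0$. So for small $b$ the first coefficient is positive and the second is negative. Distinct ordered pairs then have distinct gradients with the same coordinate sum, and these remain distinct on the tangent space of the simplex.

Hence none of the finitely many analytic functions $\kappa_{rs}$ and $J_{rs}-J_{r's'}$, $(r,s)\ne(r',s')$, vanishes identically. Their zero sets are closed and null, which proves part 1.

**Part 3.** We allow $\tau=1$ in the following formulas. Put
$$\mu_1=a\pi_1+b\pi_2,\qquad\mu_2=a\pi_2+b\pi_1,\qquad\chi=\frac{\mu_1}{\mu_2}=\frac{a\tau+b}{a+b\tau}.$$
Then $f_1-f_2$ is a positive multiple of $\mu_2(x_1-\bar m)-\mu_1(x_2-\bar m)$. After rescaling $\theta$ in (A.3), the minimizer for $(r,s)=(2,1)$ satisfies
$$x_1=be^\beta,\quad x_2=ae^{-\alpha},\quad\pi_1\beta=\theta\mu_2,\quad\pi_2\alpha=\theta\mu_1,\quad x_1-\bar m=\chi(x_2-\bar m).\tag{A.4}$$
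Thus $\alpha=\tau\chi\beta\ge\beta>0$, and $x_1x_2\le ab<\bar m^2$. By the last equation in (A.4), both coordinates are below $\bar m$. For $\tau>1$ it follows that $x_1<x_2$, and hence
$$0<\beta<\alpha<L-\beta .\tag{A.5}$$

*The dominant pair.* Let $\tau>1$. We use $h(x,y)\ge tx-y(e^t-1)$, with equality at $x=ye^t$. Apply it with $t=-\beta$ and $t=\alpha$ to the two terms of $I_1$ on the set $\{f_2\ge f_1\}$. This gives
$$J_{12}\ge\bar m(\pi_2\alpha-\pi_1\beta)-\pi_1a(e^{-\beta}-1)-\pi_2b(e^\alpha-1).$$
The equality case at (A.4) gives
$$J_{21}=-\bar m(\pi_2\alpha-\pi_1\beta)-\pi_1b(e^\beta-1)-\pi_2a(e^{-\alpha}-1).$$
With $\psi(t)=(a+b)t+a(e^{-t}-1)-b(e^t-1)$, subtraction yields
$$J_{12}-J_{21}\ge\theta\Big\{\mu_1\frac{\psi(\alpha)}\alpha-\mu_2\frac{\psi(\beta)}\beta\Big\}.$$
The derivative $\psi'$ is strictly concave, vanishes at $0$ and $L$, and is symmetric about $L/2$. By (A.5), it lies in $(0,\psi'(\beta)]$ on $(0,\beta]$ and is at least $\psi'(\beta)$ on $[\beta,\alpha]$. So $\psi(\alpha)/\alpha\ge\psi(\beta)/\beta>0$. Since $\mu_1>\mu_2$, we obtain $J_{12}>J_{21}$.

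*The sign.* Put
$$y_1=\frac{x_1-b}{a-b}\in\Big(0,\frac12\Big),\qquad y_2=\frac{a-x_2}{a-b}=\frac12+\frac{1/2-y_1}\chi,\qquad R=1-y_1+\tau y_2.\tag{A.6}$$
For $K=2$, $\langle QX,QX'\rangle_\pi$ is a positive multiple of $(X_{11}-X_{22})(X'_{11}-X'_{22})$. This diagonal contrast equals $-2(a-b)/\pi_1$ for $\Gamma(Be_2)$, and $R$ times that value for $\Gamma(x^*)$. So $\kappa$ is a positive multiple of $R(2-R)$, where $R>0$.

By (A.4), $y_1$ solves
$$\tau\chi\log(x_1/b)-\log(a/x_2)=0.\tag{A.7}$$
With $x_1,x_2$ expressed through (A.6), the left side increases in both $y_1$ and $\tau$. Hence $y_1$ decreases in $\tau$. Since $\tau/\chi$ increases in $\tau$,
$$R=1-y_1+\frac\tau2+\frac\tau\chi\Big(\frac12-y_1\Big)$$
is continuous and strictly increasing in $\tau$. It depends on $(a,b)$ only through $b/a$. At $\tau=1$, $R=2\sqrt a/(\sqrt a+\sqrt b)<2$.

At $\tau=2$, (A.7) gives $2\chi(x_1-b)/x_1\le(a-x_2)/x_2$. As $x_1<x_2$, this implies $2\chi y_1<y_2$. Suppose $R\le2$, that is, $y_2\le(1+y_1)/2$. Then $y_1<1/(4\chi-1)$, whereas (A.6) gives $y_1\ge1/(\chi+2)$. These contradict $\chi>1$. So $R>2$ at $\tau=2$, and $R$ crosses 2 exactly once, at some $\tau^*\in(1,2)$. $\square$

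### A.6 Proof of Theorem 4

In this proof we name each fold's clusters to agree best with the truth, breaking ties by a rule that depends only on the confusion counts. Let $\mathcal M_v$ be the error set of fold $v$. Choose a deterministic $\epsilon=o(d^{-1/2})$ such that $\Omega=\{\max_v|\mathcal M_v|\le\epsilon n\}$ has probability tending to one.

On $\Omega$, these names differ from the algorithm's by one common permutation. That permutation reorders rows, columns and the $K$ distinct weights in $M_1$. The argument below applies to each of the finitely many orders.

The folds are dependent, since they cannot share an edge. We handle this with Stein's method of exchangeable pairs (see Chatterjee, 2007).

**Lemma A.5.** *Fix $v$ and $k$. For $i\in\mathcal G_k$, let $F_i$ be a fixed $\{0,1\}$-valued function of $(\hat c_i^u)_{u\ne v}$, and $F'_i$ a fixed $\{0,1\}$-valued function of $\hat c_i^v$. Then, with sums over $\mathcal G_k$,*
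$$X:=\sum_iF_iF_i'-\frac1{n_k}\sum_iF_i\sum_iF_i'=o_{\mathbb P}\big(\sqrt{n/d}\big).$$

*Proof.* The probability of a configuration $(G_1,\dots,G_S)$ is proportional to
$$\mathbf 1\{\text{the edge sets are disjoint}\}\prod_u\prod_{\{i,j\}\in G_u}\frac{P_{ij}}{S(1-P_{ij})}.$$
For $i,j\in\mathcal G_k$, swap $i$ and $j$ in $(G_v,\hat c^v)$ and leave the other folds unchanged. Call $(i,j)$ *blocked* if this destroys disjointness. On configurations where $(i,j)$ is not blocked, the swap is an involution. It preserves $\Omega$, and by equivariance it preserves probability.

A blocked pair has a common neighbor in $A$. So the number $\mathcal B$ of ordered blocked pairs is at most $\sum_l\deg(l)^2$, and $\mathbb E\mathcal B^2\le Cn^2d^4$.

The swap changes $X$ by $\Delta_{ij}=-(F_i-F_j)(F_i'-F_j')$, and $\sum_{i,j}\Delta_{ij}=-2n_kX$. By the involution, $\mathbf 1_\Omega(2X\Delta_{ij}+\Delta_{ij}^2)$ has expectation zero on the event that $(i,j)$ is not blocked. Summing over $(i,j)$ gives
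$$4n_k\,\mathbb E[\mathbf 1_\Omega X^2]\le\mathbb E\Big[\mathbf 1_\Omega\sum_{i,j}\Delta_{ij}^2\Big]+2\,\mathbb E[\mathbf 1_\Omega|X|\mathcal B].$$
Since $2|X|\mathcal B\le2n_kX^2+\mathcal B^2/(2n_k)$,
$$\mathbb E[\mathbf 1_\Omega X^2]\le\frac Cn\,\mathbb E\Big[\mathbf 1_\Omega\sum_{i,j}\Delta_{ij}^2\Big]+Cd^4.\tag{A.8}$$

We use this twice. First, $|\Delta_{ij}|\le1$ bounds the right side by $Cn$. Apply this in each community to the indicators of $\mathcal M'=\bigcup_{u\ne v}\mathcal M_u$ and $\mathcal M_v$. It gives
$$\mathbb E[\mathbf 1_\Omega|\mathcal M'\cap\mathcal M_v|]\le C(\epsilon^2n+\sqrt n).$$
Second, for general $F$ and $F'$, a nonzero $\Delta_{ij}$ requires $\{i,j\}$ to meet both $\mathcal M'$ and $\mathcal M_v$. Thus
$$\sum_{i,j}\Delta_{ij}^2\le2n|\mathcal M'\cap\mathcal M_v|+2|\mathcal M'||\mathcal M_v| .$$
Now (A.8) gives $\mathbb E[\mathbf 1_\Omega X^2]\le C(\epsilon^2n+\sqrt n+d^4)=o(n/d)$. $\square$

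*Proof of Theorem 4.* Let $H_v=Z^\top\hat Z_v$ and $C^v=N^{-1}H_v$, so that $C^v\to I$ in probability. Two applications of Lemma A.5 give
$$\mathcal T_{jkl}=\sum_m\frac{n_m}n\,C^v_{mj}C^{v+1}_{mk}C^{v+2}_{ml}+o_{\mathbb P}\big((nd)^{-1/2}\big).\tag{A.9}$$
For the table without the remainder,
$$M_1M_0^{-1}=(C^v)^\top\operatorname{diag}\Big(\sum_ll\,C^{v+2}_{ml}\Big)_{m\in[K]}(C^v)^{-\top},$$
so with high probability Step 2 applied to that table returns exactly $H_v$. At the limiting table, $M_0=\Pi$ and the eigenvalues $1,\dots,K$ are simple. The map $\mathcal T\mapsto\hat H_v/n$ is therefore smooth near that table. By (A.9),
$$H_v\hat H_v^{-1}=I+o_{\mathbb P}\big((nd)^{-1/2}\big).\tag{A.10}$$

Fix $v$, put $u=v+1$, and let $W=SG_v-\rho ZB_nZ^\top$. Given $(G_u,\hat c^u)$, the upper-triangular entries of $W$ are independent with variance $O(\rho)$. For $i\ne j$,
$$\mathbb E[S(G_v)_{ij}\mid G_u,\hat c^u]=\frac{\{1-(G_u)_{ij}\}P_{ij}}{1-P_{ij}/S}.$$
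So the conditional mean of $W_{ij}$ is at most $C\rho\{\rho+(G_u)_{ij}\}$ in absolute value. Also $|W_{ii}|\le C\rho$.

Each entry of $\hat Z_u^\top W\hat Z_u-Z^\top WZ$ is a signed sum of at most $2n|\mathcal M_u|$ entries of $W$. Its conditional mean is $O_{\mathbb P}(d^2)=o_{\mathbb P}(\sqrt{nd})$, and its conditional variance is $O(d|\mathcal M_u|)=o_{\mathbb P}(nd)$. The difference is therefore $o_{\mathbb P}(\sqrt{nd})$, while $Z^\top WZ=O_{\mathbb P}(\sqrt{nd})$. Using (A.10) and $\rho(nd)^{-1/2}=\sqrt\rho/n$, we obtain
$$\tilde B_v=\hat H_u^{-\top}\big(\rho H_u^\top B_nH_u+\hat Z_u^\top W\hat Z_u\big)\hat H_u^{-1}=S\,N^{-1}Z^\top G_vZN^{-1}+o_{\mathbb P}(\sqrt\rho/n).$$

Fold $v$ contains $S^{-1}n_kn_l\{1+O_{\mathbb P}(1/n)\}$ ordered pairs of block $(k,l)$, and $\rho\to0$. Hence
$$\tilde B_v=\bar B_v^{\rm ev}+o_{\mathbb P}(\sqrt\rho/n),\qquad\tilde B_{-v}=\bar B_v^{\rm tr}+o_{\mathbb P}(\sqrt\rho/n).$$
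The form $\hat q$ is unchanged when affiliation matrices are subtracted from its arguments, and its coefficients converge to those of $q$. The argument of Section A.3 now applies. $\square$
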